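# Approximation Threshold for Multidimensional Assignment Problem Minimizing the Sum of Squared Errors with Missing Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $k$ data-sets of $n$ reports each, the $k$-dimensional assignment problem groups the reports into $n$ cliques, each containing one report of every data-set. Kuroki and Matsui gave a $(5/2-3/k)$-approximation algorithm for minimizing the sum of squared errors when all data-sets record the same variables. We ask what can be achieved when they record different variables, as they usually do in data fusion.

Unless P = NP, a finite ratio requires that the data-sets can be arranged in a join tree. Under this assumption, we give a deterministic polynomial time $(r-1)$-approximation algorithm, where $r\ge2$ is the largest number of data-sets recording one variable. The algorithm rounds a new second-order cone programming relaxation. We also show that the ratio is best possible for every shape of the tree. Fix any tree of $r\ge3$ data-sets, with one variable common to all of them and three further variables for each adjacent pair. Then approximation within $r-1-\epsilon$ is NP-hard for every $\epsilon>0$.

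**Key words:** multidimensional assignment problem, approximation threshold, second-order cone programming, join tree, missing variables, data fusion

## 1. Introduction

Let $V_1,\ldots,V_k$ be data-sets of $n$ reports each. There are $d$ variables, and variable $c$ is recorded by the data-sets indexed by its *support* $S_c\subseteq\{1,\ldots,k\}$. A report $v\in V_i$ has a rational value $v(c)$ whenever $i\in S_c$, and different reports may have equal values. We call $(S_1,\ldots,S_d)$ the *pattern*, and put $r_c=|S_c|$ and $r=\max_c r_c$. A *clique* is a tuple $Q=(v_1,\ldots,v_k)\in V_1\times\cdots\times V_k$. Its weight is
$$w(Q)=\sum_{c=1}^d \mathrm{SSE}\big((v_i(c))_{i\in S_c}\big),$$
where $\mathrm{SSE}$ denotes the sum of squared deviations of a list of numbers from their mean. An *assignment* is a partition of all reports into $n$ cliques, and we seek one of minimum total weight. Variables with $r_c\le1$ contribute nothing, so we assume $r_c\ge2$.

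A *join tree* is a tree on $\{1,\ldots,k\}$ in which every support induces a subtree. If a pattern has no join tree, then deciding whether the optimal value is zero is NP-complete, which rules out any finite ratio unless P = NP. This is essentially a theorem of Atserias and Kolaitis [2] (see Appendix C).

We prove two results.

* If the pattern has a join tree, an assignment of weight at most $r-1$ times the optimal value can be found in deterministic polynomial time. Here $k$, $d$ and the pattern may be part of the input (Theorem 3).
* Fix a pattern with a support $W$ of size $r\ge3$ such that every edge of some tree on $W$ is the support of at least three variables. Then approximation within $r-1-\epsilon$ is NP-hard for every $\epsilon>0$ (Theorem 12 in Appendix B).

For patterns satisfying both assumptions, the approximation threshold is therefore exactly $r-1$, whether the tree is a path, a star or anything else. The second assumption cannot simply be dropped, as the case of complete data shows. We do not determine the thresholds of the remaining patterns with a join tree.

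For complete data, that is, when every support is $\{1,\ldots,k\}$, the hub heuristic of Bandelt, Crama and Spieksma [3] has ratio at most $4-6/k$. Kuroki and Matsui [11] obtained $5/2-3/k$ by rounding a second-order cone program independently around a random hub. Both arguments need every data-set to be usable as a hub. With missing variables, Atserias and Kolaitis [2] showed that a join tree makes the error-free case solvable in polynomial time, extending work of Beeri, Fagin, Maier and Yannakakis [4]. Delon, Gozlan and Saint-Dizier [5] studied the fractional version of our problem as a generalized Wasserstein barycenter problem. They reduce it to complete data up to an additive constant, which does not preserve approximation ratios. A cost that is a sum over the edges of a tree can be minimized edge by edge (see, e.g., [9]); this covers $r=2$. We know of no earlier approximation guarantee for general patterns with a join tree.

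Missing variables are the usual reason for fusing databases [14]. For example, a panel survey in which each question is asked in an interval of consecutive waves has a path as its join tree. A central register that contains every variable shared by two of its satellite surveys gives a star. The effect is already visible with three data-sets: complete data admit the ratio $3/2$ [11], whereas our pattern with seven variables has threshold $2$. Appendix A derives the objective function from a Gaussian model.

## 2. Formulations and Relaxations

In this section and the next, we fix a join tree $T$, which can be found in polynomial time [17]. Let $T_c$ be the subtree induced by $S_c$. For an ordered pair $(i,j)$ of adjacent nodes of $T_c$, let $a_c(i,j)$ be the number of nodes of $T_c$ on the side of $j$ when the edge $\{i,j\}$ is deleted. Summing over the neighbors of $i$ gives
$$\sum_j a_c(i,j)=r_c-1. \tag{1}$$

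### 2.1. Linear Programming

An assignment is the same thing as a choice of a perfect matching between $V_i$ and $V_j$ for every edge $\{i,j\}$ of $T$. The direct extension of the hub heuristic chooses each matching by solving a classical assignment problem.

This can lose a factor of order $r^2$. Let $T$ be the path $1,2,\ldots,r$, let $n\ge r$, and let $V_i$ consist of the points of the unit circle at angles $2\pi(l+0.4\,i)/n$, $l=1,\ldots,n$. Each optimal matching advances the angle by $0.8\pi/n$, so each resulting clique has weight $\Theta(r^3/n^2)$. Grouping the points by arcs of length $2\pi/n$ gives cliques of weight $\mathrm O(r/n^2)$. A useful relaxation must therefore control the drift along the tree.

### 2.2. Multilinear Programming

For each edge $\{i,j\}$ of $T$, we introduce a block of variables $x(u,v)=x(v,u)$, where $u\in V_i$ and $v\in V_j$, and we require each block to be doubly stochastic. Define
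$$F(\boldsymbol x)=\sum_{Q=(v_1,\ldots,v_k)}w(Q)\prod_{\{i,j\}\in E(T)}x(v_i,v_j).$$
If $\boldsymbol x$ is 0-1 valued, then $F(\boldsymbol x)$ is the weight of the corresponding assignment.

In general, $F(\boldsymbol x)=n\,\mathrm E[w(Z_1,\ldots,Z_k)]$ for the following random clique. Choose a report uniformly at one node of $T$, and move outward using $x(u,\cdot)$ as transition probabilities. The distribution does not depend on the starting node, and $\Pr[Z_i=u,Z_j=v]=x(u,v)/n$ on every edge. Given $Z_i$, the parts of the clique in different components of $T-i$ are independent. We call a random family with this last property a *Markov tree*.

The next procedure is a derandomized version, for trees, of the independent rounding in [11].

**Procedure 1.**

*Input:* A vector $\boldsymbol x$ with doubly stochastic blocks.

*Output:* An assignment of weight at most $F(\boldsymbol x)$.

For each edge of $T$ in turn, keep all other blocks fixed and replace the block of this edge by a permutation matrix minimizing $F$.

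The function $F$ is linear in each block. The coefficient of $x(u,v)$ is the expected weight of a clique grown outward from $u$ and $v$. Each term of $w$ involves at most two reports, so this coefficient can be computed by multiplying transition matrices along paths of $T$. Each replacement is then a classical assignment problem, and it does not increase $F$ because the assignment polytope is integral.

### 2.3. Second-Order Cone Programming Relaxation

We let each matched pair carry the center of its clique. For $u\in V_i$ and $v\in V_j$ with $\{i,j\}\in E(T_c)$, the variable $y_c(u,v)=y_c(v,u)$ stands for $x(u,v)$ times the mean of variable $c$ in that clique. Similar products are used for graphs of convex sets in [12]. Let $B\ge1$ bound the absolute values of the data. In the following problem, $(i,j)$ ranges over ordered adjacent pairs of $T_c$.

$$\begin{aligned}
\text{SOCP: min. }&\ \sum_c\sum_{(i,j)}\frac{a_c(i,j)}{r_c-1}\sum_{u\in V_i}\sum_{v\in V_j}\frac{\big(y_c(u,v)-u(c)\,x(u,v)\big)^2}{x(u,v)}\\
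\text{s. t. }&\ \text{every block of }\boldsymbol x\text{ is doubly stochastic},\\
&\ \textstyle\sum_{v\in V_j}y_c(u,v)=\mu_c(u)\qquad(\forall c,\ \forall (i,j),\ \forall u\in V_i),\\
&\ |y_c(u,v)|\le B\,x(u,v)\qquad(\text{for every variable }y_c(u,v)).
\end{aligned}$$

Terms with $x(u,v)=0$ are zero. The variable $\mu_c(u)$ does not depend on the neighbor $j$, and this is the only link between different edges of $T$.

Given an assignment, define $\boldsymbol y$ by its intended meaning, and let $\mu_c(u)$ be the mean of variable $c$ in the clique of $u$. By (1), the objective value equals the weight of the assignment. Hence SOCP is a relaxation.

Each term of the objective function is representable by a rotated second-order cone. The objective function is convex, and on the feasible polytope its Lipschitz constant is polynomial in $n,k,d$ and $B$. Thus a rational feasible solution within an additive gap $\epsilon$ of the optimum can be found in time polynomial in the input size and $\log(1/\epsilon)$ [8].

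## 3. Approximation Algorithm

**Algorithm 2.**

*Input:* Data-sets $V_1,\ldots,V_k$ and a join tree $T$ of their pattern.

*Output:* An assignment.

*Step 1:* Multiply the data by a common denominator so that they become integers.

*Step 2:* Find a feasible solution $(\boldsymbol x,\boldsymbol y,\boldsymbol\mu)$ of SOCP within $1/(r\cdot r!)$ of the optimum.

*Step 3:* Apply Procedure 1 to $\boldsymbol x$.

**Theorem 3.** *For patterns with a join tree, Algorithm 2 runs in polynomial time and finds an assignment of weight at most $(r-1)z^*$, where $z^*$ is the minimum weight of an assignment.*

The proof rests on an inequality for Markov trees. It is related to the forward and backward martingale argument for Markov type [13] and to Gao's bound for products of projections [7]. Here we need the exact constant for an arbitrary tree.

**Lemma 4.** *Let $(Z_i)$ be a finitely valued Markov tree on a tree with $r\ge2$ nodes. For adjacent nodes $i,j$, let $a(i,j)$ be the number of nodes on the side of $j$. Let $X_i$ and $\mu_i$ be real functions of $Z_i$. For each edge, let $\theta_{ij}=\theta_{ji}$ be a real function of $(Z_i,Z_j)$ with $\mathrm E[\theta_{ij}\mid Z_i]=\mu_i$ and $\mathrm E[\theta_{ij}\mid Z_j]=\mu_j$. Then*
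$$\mathrm E[\mathrm{SSE}(X_1,\ldots,X_r)]\le\sum_{(i,j)}a(i,j)\,\mathrm E[(\theta_{ij}-X_i)^2],$$
*where the sum is over ordered adjacent pairs.*

*Proof.* We write $\langle X,Y\rangle=\mathrm E[XY]$ and $\|X\|^2=\mathrm E[X^2]$. Root the tree at a centroid $\rho$. Let $U_i$ be the node set of the subtree rooted at $i$, and let $a_i=|U_i|$. Then $a_\rho=r$, and $a_i\le r/2$ for $i\ne\rho$. Put
$$\beta_i=X_i-\mu_i,\qquad Y_i=\sum_{l\in U_i}(X_l-\mu_i),\qquad g_i=\mathrm E[Y_i\mid Z_i],$$
$$\Phi_i=r\sum_{l\in U_i}\|X_l-\mu_i\|^2-\|Y_i\|^2 .$$
The left-hand side of the lemma is $\Phi_\rho/r$. For a node $j$ with parent $i$, put
$$\delta_j=\mu_j-\mu_i,\qquad h_j=\mathrm E[g_j+a_j\delta_j\mid Z_i].$$

First, we derive a recursion for $\Phi_i$. With $j$ ranging over the children of $i$, we have $Y_i=\beta_i+\sum_j(Y_j+a_j\delta_j)$. The Markov property gives $\mathrm E[Y_j\mid Z_i,Z_j]=g_j$. Given $Z_i$, the terms $Y_j+a_j\delta_j$ are independent and have means $h_j$. Hence
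$$g_i=\beta_i+\sum_jh_j \tag{2}$$
and
$$\|Y_i\|^2=\|g_i\|^2+\sum_j\Big(\|Y_j\|^2+2a_j\langle\delta_j,g_j\rangle+a_j^2\|\delta_j\|^2-\|h_j\|^2\Big).$$
We also have
$$\sum_{l\in U_j}\|X_l-\mu_i\|^2=\sum_{l\in U_j}\|X_l-\mu_j\|^2+2\langle\delta_j,g_j\rangle+a_j\|\delta_j\|^2 .$$
These equalities give
$$\Phi_i=r\|\beta_i\|^2-\|g_i\|^2+\sum_j(\Phi_j+R_j), \tag{3}$$
where
$$R_j=2(r-a_j)\langle\delta_j,g_j\rangle+a_j(r-a_j)\|\delta_j\|^2+\|h_j\|^2 .$$

Next, we bound $R_j$. Write $a=a_j$ and $b=r-a_j$, and put
$$\xi_j=\theta_{ij}-\mu_i,\qquad \eta_j=\theta_{ij}-\mu_j .$$
Then $\delta_j=\xi_j-\eta_j$. By assumption, $\xi_j$ is orthogonal to all functions of $Z_i$, and $\eta_j$ is orthogonal to all functions of $Z_j$. In particular, $h_j=\mathrm E[g_j-a\eta_j\mid Z_i]$. Therefore $N=g_j-a\eta_j-h_j$ satisfies
$$\|N\|^2=\|g_j\|^2+a^2\|\eta_j\|^2-\|h_j\|^2,$$
$$R_j=ab\big(\|\xi_j\|^2+\|\eta_j\|^2\big)+2b\langle\xi_j,N\rangle+\|h_j\|^2 .$$
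Define
$$\kappa(a)=\Big(\frac{r-a}{a}\Big)^2-1=\frac{r(r-2a)}{a^2}.$$
From $2b\langle\xi_j,N\rangle\le a^2\|\xi_j\|^2+(b/a)^2\|N\|^2$, we obtain
$$R_j\le ra\|\xi_j\|^2+rb\|\eta_j\|^2+(\kappa(a)+1)\|g_j\|^2-\kappa(a)\|h_j\|^2 .$$
We sum (3) over all nodes and insert this bound. Since $\kappa(a_\rho)=-1$, the result is
$$\Phi_\rho\le r\sum_i\|\beta_i\|^2+r\sum_{(i,j)}a(i,j)\|\theta_{ij}-\mu_i\|^2+\sum_iC_i, \tag{4}$$
where
$$C_i=\kappa(a_i)\|g_i\|^2-\sum_{j\text{ child of }i}\kappa(a_j)\|h_j\|^2 .$$

Lastly, we show that $C_i\le\kappa(1)\|\beta_i\|^2$. The numbers $\kappa(1)$ and $\kappa(a_j)$, $j\neq\rho$, are non-negative. If $a_i\ge r/2$, then $\kappa(a_i)\le0$ and so $C_i\le0$. Suppose that $a_i<r/2$. The function $1/(a\kappa(a))=a/(r(r-2a))$ is positive and increasing on $(0,r/2)$, and $a_i=1+\sum_ja_j$. Hence
$$\frac1{\kappa(1)}+\sum_j\frac1{\kappa(a_j)}\le\frac1{\kappa(a_i)} .$$
The Cauchy–Schwarz inequality applied to (2) now gives
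$$\kappa(a_i)\|g_i\|^2\le\kappa(1)\|\beta_i\|^2+\sum_j\kappa(a_j)\|h_j\|^2,$$
as required.

Since $r+\kappa(1)=r(r-1)$ and $\sum_ja(i,j)=r-1$, inequality (4) becomes
$$\frac{\Phi_\rho}{r}\le\sum_{(i,j)}a(i,j)\big(\|\beta_i\|^2+\|\theta_{ij}-\mu_i\|^2\big)=\sum_{(i,j)}a(i,j)\|\theta_{ij}-X_i\|^2 .$$
The last equality holds because $\beta_i$ is a function of $Z_i$. □

*Proof of Theorem 3.* The running time was established in Section 2. We work with the integer data of Step 1. Let $(Z_i)$ be the random clique defined by $\boldsymbol x$. For each variable $c$, we apply Lemma 4 on $T_c$ with
$$X_i=Z_i(c),\qquad \mu_i=\mu_c(Z_i),\qquad \theta_{ij}=\frac{y_c(Z_i,Z_j)}{x(Z_i,Z_j)} .$$
The constraints of SOCP give $\mathrm E[\theta_{ij}\mid Z_i]=\mu_i$. Moreover,
$$n\,\mathrm E[(\theta_{ij}-X_i)^2]=\sum_{u\in V_i}\sum_{v\in V_j}\frac{(y_c(u,v)-u(c)x(u,v))^2}{x(u,v)} .$$
Thus variable $c$ contributes to $F(\boldsymbol x)$ at most $r_c-1$ times its contribution to the objective function of SOCP. The weight $z$ of the output therefore satisfies
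$$z\le F(\boldsymbol x)\le(r-1)\Big(z^*+\frac1{r\cdot r!}\Big)<(r-1)z^*+\frac1{r!}.$$
Both $z$ and $z^*$ are integer multiples of $1/r!$, and so $z\le(r-1)z^*$. □

## Appendix

## A. A Gaussian Model with Missing Variables

We modify the model of [11] so that each data-set observes only some coordinates. Each of $n$ objects has an unknown parameter $\boldsymbol\theta\in\mathbb R^d$. For each $c$ with $i\in S_c$, data-set $i$ reports $\theta_c$ plus an independent standard normal error.

If the reports of an object form the clique $Q$, the likelihood is maximized by taking $\theta_c$ to be the mean of the $r_c$ recorded values. The maximized log-likelihood is
$$-\tfrac12w(Q)-\tfrac12\log(2\pi)\sum_cr_c .$$
Hence maximizing the likelihood jointly over the parameters and the correspondence between reports is exactly our assignment problem.

## B. Hardness Result

Throughout this section, we fix a tree $T$ on $W=\{1,\ldots,r\}$ with $r\ge3$, rooted at node $1$, and we define $a(i,j)$ as in Lemma 4. We first find errors on the edges of $T$ that are $r-1$ times cheaper in one clique than in separate cliques. We then show that it is NP-hard to bring them together. The reduction starts from the following problem.

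**Problem 5 (LABEL COVER).**

*Instance:* A bipartite graph $(\mathcal U,\mathcal V;\mathcal E)$ without isolated vertices in which every vertex of $\mathcal V$ has degree $\Delta$, and a map $\pi_{uv}:\{1,\ldots,R\}\to\{1,\ldots,R\}$ for each edge $uv$, where $u\in\mathcal U$ and $v\in\mathcal V$.

*Question:* A labeling $\lambda$ of the vertices satisfies $uv$ if $\pi_{uv}(\lambda(v))=\lambda(u)$. Distinguish between the following cases.

* YES: some labeling satisfies every edge.
* NO: every labeling satisfies at most a fraction $\delta$ of the edges. □

**Proposition 6** (Arora et al. [1] and Raz [15]; see [6] for the regular form)**.** *For every $\delta>0$, there are constants $R$ and $\Delta\ge2$ for which Problem 5 is NP-hard.* □

For $\boldsymbol s\in\mathbb R^{E(T)}$, let $q(\boldsymbol s)=\mathrm{SSE}(f)$, where $f\in\mathbb R^W$ is any vector with $f(j)-f(i)=s_e$ for each edge $e$ from a parent $i$ to a child $j$. Then $q$ is a positive definite quadratic form. Its value at the unit vector $\mathbf 1_e$ is $a(i,j)a(j,i)/r$.

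**Lemma 7.** *There is a vector $\boldsymbol D=(D_e)$ of nonzero integers with $\sum_eq(D_e\mathbf 1_e)=(r-1)\,q(\boldsymbol D)$.*

*Proof.* Starting from the root, choose nonzero rationals $f(i)$ such that
$$a(j,i)f(j)=-a(i,j)f(i)$$
on every edge, and scale them to integers. (Up to signs and a common factor, $f$ is the rumor centrality of [16].) Then $f(i)-f(j)=rf(i)/a(j,i)\neq0$, and hence
$$\sum_{j\text{ adjacent to }i}\frac{a(i,j)a(j,i)}r\big(f(i)-f(j)\big)=f(i)\sum_ja(i,j)=(r-1)f(i).$$
Summing over $i$ gives $\sum_if(i)=0$. Let $\boldsymbol D$ be the vector of differences of $f$ along the edges. Multiplying the displayed equality by $f(i)$ and summing gives
$$\sum_eq(D_e\mathbf 1_e)=(r-1)\sum_if(i)^2=(r-1)q(\boldsymbol D).\qquad\square$$

Put $p(\boldsymbol s)=q((D_es_e)_e)$. This form is positive definite and satisfies
$$\sum_ep(\mathbf 1_e)=(r-1)\,p(\mathbf 1), \tag{5}$$
where $\mathbf 1$ is the all-one vector. Let $p_0>0$ be its minimum over nonzero integer vectors.

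**Problem 8 (COMMON ROUTE).**

*Instance:* A set $A$, an integer $K$ with $1\le K\le|A|$, and a directed graph $H_e$ with arc set $A$ for each $e\in E(T)$. The node sets of these graphs are disjoint. No $H_e$ has a loop or two arcs with the same pair of ends. In each $H_e$, some nodes are marked as sources and equally many other nodes as sinks.

*Question:* A *flow system* consists of vectors $\varphi_e\in\mathbb Z^A$ such that $\varphi_e$ has net outflow $1$ at each source of $H_e$, $-1$ at each sink, and $0$ elsewhere. Negative entries are allowed. Its cost is $\sum_{\omega\in A}p(\boldsymbol\varphi(\omega))$, where $\boldsymbol\varphi(\omega)=(\varphi_e(\omega))_e$. Distinguish between the following cases.

* YES: there is a set $P$ of $K$ arcs that forms, in every $H_e$, node-disjoint directed paths joining all the sources to all the sinks.
* NO: every flow system costs at least $(1-\epsilon)(r-1)Kp(\mathbf 1)$. □

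**Proposition 9.** *Problem 8 is NP-hard for every fixed $\epsilon\in(0,1/2)$.*

*Proof.* Put
$$\gamma=\epsilon/r,\qquad C=(r-1)^2p(\mathbf 1)/p_0,\qquad \delta=\gamma^3/C,$$
and take an instance of Problem 5. A *test* $\tau=(v,(u_e)_{e\in E(T)})$ consists of a vertex $v\in\mathcal V$ and $r-1$ of its neighbors, with repetitions allowed. Let $K=|\mathcal V|\Delta^{r-1}$ be the number of tests. The arcs are the pairs $(\tau,\alpha)$ of a test and a label.

We construct $H_e$ as follows. For each $u\in\mathcal U$ with neighbors $v_1,\ldots,v_t$, create a node $[u,\beta,l]$ for each label $\beta$ and each $l=0,\ldots,t$. Merge the nodes $[u,\beta,0]$ into one source, and the nodes $[u,\beta,t]$ into one sink. For each $l\ge1$ and each label $\alpha$, there are $\Delta^{r-2}\ge2$ arcs $(\tau,\alpha)$ whose test has $v=v_l$ and $u_e=u$. Arrange them in a directed path, with new interior nodes, from $[u,\pi_{uv_l}(\alpha),l-1]$ to $[u,\pi_{uv_l}(\alpha),l]$. We call this path the *strand* $(u,v_l,\alpha)$. Every arc lies in exactly one strand of $H_e$.

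(YES case.) Let $\lambda$ satisfy every edge, and let $P$ contain the arc $(\tau,\lambda(v))$ for each test $\tau=(v,(u_e)_e)$. In $H_e$, these arcs form one path for each $u$, passing through the nodes $[u,\lambda(u),l]$.

(NO case.) It suffices to consider a flow system of cost at most $(r-1)Kp(\mathbf 1)$. The flow $\varphi_e$ is constant on each strand of $H_e$, and we call the strand *active* if this constant is nonzero. At most $(r-1)Kp(\mathbf 1)/p_0$ arcs have $\boldsymbol\varphi(\omega)\ne\mathbf 0$. Hence the $r-1$ graphs together contain at most $C|\mathcal V|\Delta$ active strands.

Call a label $\alpha$ *popular* at $v$ if, for some $e$, the strand $(u,v,\alpha)$ of $H_e$ is active for at least $\gamma\Delta$ neighbors $u$. There are at most $C|\mathcal V|/\gamma$ popular pairs $(v,\alpha)$. So at most a fraction $\gamma$ of the vertices $v$ have more than $C/\gamma^2$ popular labels.

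Fix $e$. For given $u$ and $\beta$, flow conservation shows that the total flow on the strands $(u,v,\alpha)$ of $H_e$ with $\pi_{uv}(\alpha)=\beta$ is the same for all neighbors $v$ of $u$. These totals sum to $1$ over $\beta$, so we may choose a label $\beta_e(u)$ whose total is nonzero. For each neighbor $v$, we may then choose a label $\alpha_e(u,v)$ whose strand is active and which $\pi_{uv}$ maps to $\beta_e(u)$.

The label $\alpha_e(u,v)$ is popular at $v$ for at most a fraction $2\gamma$ of the edges $uv$. Otherwise, give each $u$ the label $\beta_e(u)$, and give each $v$ a uniformly random popular label if it has one. The expected fraction of satisfied edges would exceed $\gamma\cdot\gamma^2/C=\delta$.

Now choose a test $\tau$ uniformly at random, and put $\alpha=\alpha_e(u_e,v)$. With probability at least $1-2\gamma$, this label is not popular at $v$. Condition on such a pair $(u_e,v)$. For each of the $r-2$ other edges $e'$ of $T$, the strand $(u_{e'},v,\alpha)$ of $H_{e'}$ is then active with probability less than $\gamma$.

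It follows that there are at least $(1-r\gamma)K$ arcs $\omega$ for which $\boldsymbol\varphi(\omega)$ is a nonzero integer multiple of $\mathbf 1_e$. These sets of arcs are disjoint for different $e$. The cost is therefore at least $(1-\epsilon)K\sum_ep(\mathbf 1_e)$, and (5) completes the proof. □

We now represent flows by reports. As in the NP-hardness proof of [11], a choice is transmitted along a path of closely spaced points. Here, paths belonging to different edges of $T$ visit the same points in different orders.

**Proposition 10.** *Fix $\epsilon\in(0,1/2)$. Consider the pattern on $W$ with one variable of support $W$ and three variables of support $e$ for each $e\in E(T)$. From an instance of Problem 8, one can construct in polynomial time data-sets with this pattern and a number $M>0$ such that*

* *in the YES case, $z^*\le(1+\epsilon)M$;*
* *in the NO case, $z^*\ge(1-\epsilon)^2(r-1)M$.*

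*Proof.* The notation $\mathrm O^*(\cdot)$ hides factors that are polynomial in the size of the instance of Problem 8 and independent of the following parameter $m$. We take $m$ to be a sufficiently large polynomial in that size, with $m\equiv1\pmod{\prod_e|D_e|}$. Put $L=\lceil m^{7/8}\rceil$, $D=\sum_e|D_e|$ and $M=mKp(\mathbf 1)$.

First, we define *sites*. They are the nodes of all the graphs $H_e$ and the pairs $(\omega,x)\in A\times\mathbb Z_m$. The graph $\Gamma_e$ is obtained from $H_e$ by subdividing each arc $\omega$ into $m+1$ *steps*, with interior sites
$$(\omega,D_e),\ (\omega,2D_e),\ \ldots,\ (\omega,mD_e)=(\omega,0)$$
in this order. Since $D_e$ is coprime to $m$, every site $(\omega,x)$ occurs exactly once. Nodes of the other graphs are isolated in $\Gamma_e$. Let $\mathrm{dist}_e$ be the distance in $\Gamma_e$, ignoring directions.

Second, we place reports. Every site holds one report of each data-set, with two exceptions. A source of $H_e$ holds reports only of the data-sets on the root side of $e$. A sink of $H_e$ holds reports only of the data-sets on the other side. All data-sets then have the same size.

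Third, we give values to the reports, depending only on their sites.

* The common variable is $\theta(\omega,x)=\min\{x,m-x\}$ for $0\le x<m$, and $\theta=0$ at nodes. It changes by at most $|D_e|$ along a step of $\Gamma_e$.
* The three variables of $e$ form a vector $\psi_e\in\mathbb Q^3$. Number the nodes of all the graphs $1,2,\ldots$, and put $\psi_e=L\,(l,l^2,l^3)$ at node $l$. The interior sites of each arc are equally spaced on the segment between its ends in $H_e$, in the order of $\Gamma_e$.

**Claim 11.** *Along a step of $\Gamma_e$, the vector $\psi_e$ changes by $\mathrm O^*(L/m)$. For all sites $z,z'$,*
$$\min\{\mathrm{dist}_e(z,z'),m\}\le \mathrm O^*(m/L)\,\|\psi_e(z)-\psi_e(z')\| .$$

The first statement is immediate. For the second, let $\boldsymbol b(z)$ be the coefficient vector of the convex combination of at most two nodes that defines $\psi_e(z)$. If $\boldsymbol b(z)$ and $\boldsymbol b(z')$ have no nonzero position in common, their $\ell_1$-distance is $2$. Otherwise, $z$ and $z'$ coincide, or lie on one arc, or lie on two arcs with exactly one common end. In these cases the $\ell_1$-distance is at least $\mathrm{dist}_e(z,z')/(m+1)$.

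The vector $\boldsymbol b(z)-\boldsymbol b(z')$ has at most four nonzero entries, and they sum to zero. It is therefore recovered from $(\psi_e(z)-\psi_e(z'))/L$ by inverting a nonsingular $4\times4$ integer Vandermonde matrix. By Cramer's rule, the entries of the inverse are $\mathrm O^*(1)$. This proves the claim.

For an edge $e$ of $T$, the *$e$-move* of a clique goes from the site of its report in the parent data-set to the site of its report in the child data-set. The weight of the clique has two parts. The common variable contributes the value of $q$ at the changes of $\theta$ along the moves. Each $e$-move from $z$ to $z'$ contributes a further $\frac12\|\psi_e(z)-\psi_e(z')\|^2$. Below, distances between residues are measured on the circle $\mathbb R/m\mathbb Z$.

(YES case.) For each $e$, let the $e$-moves advance by one step along the subdivided paths of $P$ in $\Gamma_e$, and stay in place elsewhere. The two data-sets of $e$ occupy the same sites, except that only the parent occupies the sources of $H_e$ and only the child occupies its sinks. Hence these moves form a perfect matching, and together the matchings define an assignment.

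Consider a clique whose root report is at $(\omega,x)$, where $\omega\in P$ and $x$ is farther than $D$ from both $0$ and $m/2$. Its vector of changes of $\theta$ is $\pm\boldsymbol D$, so the common variable contributes $p(\mathbf 1)$. There are between $Km-\mathrm O^*(1)$ and $Km$ such cliques. For each $e$, they contain all but $\mathrm O^*(1)$ of the $K(m+1)$ nontrivial $e$-moves. Thus the common variable contributes $\mathrm O^*(1)$ in all other cliques together. The vectors $\psi_e$ contribute $\mathrm O^*(L^2/m)$ in total. The weight is at most $M+\mathrm O^*(m^{3/4})\le(1+\epsilon)M$.

(NO case.) It suffices to consider an assignment of weight at most $(r-1)M=\mathrm O^*(m)$. Define the *length* of an $e$-move as the distance between its ends in $\Gamma_e$. By Claim 11, the sum of $\min\{\text{length},m\}^2$ over all moves is $\mathrm O^*(m^{5/4})$. For large $m$, every length is therefore less than $m$, and
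$$\sum_{\text{all moves}}(\text{length})^2\le J^2\quad\text{for a positive integer }J=\mathrm O^*(m^{5/8}). \tag{6}$$

Send one unit of flow along a shortest path of $\Gamma_e$ for every $e$-move. The sum is an integer flow with net outflow $1$ at the sources of $H_e$, $-1$ at its sinks, and $0$ elsewhere. It has a constant value $\varphi_e(\omega)$ on the $m+1$ steps of each arc $\omega$. These values form a flow system.

Call a clique *$\omega$-regular* if its root report is at $(\omega,x)$ with $x$ farther than $DJ$ from both $0$ and $m/2$. There are between $m-\mathrm O(J)$ and $m$ such cliques. Each $e$-move has at most $J$ steps, and each step inside $\omega$ changes the residue by $\pm D_e$. Hence all moves of an $\omega$-regular clique stay inside $\omega$, at residues within $DJ$ of $x$. On this range, $\theta$ is affine with slope $\pm1$. If $s_e$ is the signed number of steps of the $e$-move, the clique therefore has weight at least $p(\boldsymbol s)$.

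The signed number of steps that all $e$-moves make on $\omega$ is $(m+1)\varphi_e(\omega)$. Consider an $e$-move that uses a step of $\omega$ but does not belong to an $\omega$-regular clique. It starts either within distance $J$ of an end of $\omega$, or at one of the $\mathrm O(J)$ interior sites of $\omega$ at which no $e$-move of an $\omega$-regular clique starts. At most one $e$-move starts at each site, so there are $\mathrm O^*(J)$ such moves. By (6) and the Cauchy–Schwarz inequality, their total length is $\mathrm O^*(J^{3/2})=\mathrm O^*(m^{15/16})$. Consequently,
$$\frac1{m+1}\sum_{\omega\text{-regular cliques}}\boldsymbol s=\boldsymbol\varphi(\omega)+\boldsymbol\zeta,\qquad\|\boldsymbol\zeta\|=\mathrm O^*(m^{-1/16}).$$

Since $p$ is convex and there are fewer than $m+1$ summands, the $\omega$-regular cliques have total weight at least
$$(m+1)\,p(\boldsymbol\varphi(\omega)+\boldsymbol\zeta)\ge(1-\epsilon)\,m\,p(\boldsymbol\varphi(\omega)).$$
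The last inequality is trivial if $\boldsymbol\varphi(\omega)=\mathbf 0$. Otherwise it holds for large $m$, because $\sqrt p$ is a norm and $p(\boldsymbol\varphi(\omega))\ge p_0$.

No clique is regular for two different arcs. Summing over $\omega$ and using the lower bound on the cost of flow systems, we find that the weight is at least $(1-\epsilon)^2(r-1)M$. □

Additional variables can be set to zero, and additional data-sets can be filled with all-zero reports. Propositions 9 and 10 thus give the following result.

**Theorem 12.** *Fix a pattern with a support $W$ of size $r\ge3$ such that every edge of some tree on $W$ is the support of at least three variables. For every $\epsilon>0$, it is NP-hard to approximate the minimum weight of an assignment within the factor $r-1-\epsilon$.*

## C. Patterns without a Join Tree

The next statement and its reductions follow Atserias and Kolaitis [2]. We include the argument because our reports are listed individually, so all multiplicities must remain polynomially bounded.

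**Proposition 13.** *For every fixed pattern without a join tree, deciding whether $z^*=0$ is NP-complete.*

*Proof.* Membership in NP is clear. By [4] and [2, Lemma 3], one can select $l\ge3$ variables with the following property. The maximal subsets of them recorded by a single data-set are either the $l$ consecutive pairs of a cycle or all subsets of size $l-1$. We set the other variables to zero.

Suppose that a table of non-negative integer counts is prescribed on each maximal subset. We ask whether these tables are the marginals of a single non-negative integer table. We may assume that they agree on overlaps and have the same total, since otherwise the answer is negative. Give each data-set the reports counted by the marginal on its own variables. Then the answer is positive if and only if $z^*=0$.

For $l=3$, this question is strongly NP-complete [10]. For a longer cycle, diagonal tables force variables $4,\ldots,l$ to equal variable $3$, which recovers the case $l=3$.

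For subsets of size $l-1$, we use induction on $l$. Take an instance on $l-1$ variables with total count $n$, in which variable $j$ has $d_j$ values and $M_j$ is the marginal omitting $j$. Add a binary variable, and prescribe the constant $n$ as the marginal omitting it. For the marginal omitting $j$, prescribe the two slices $M_j$ and $nd_j-M_j$. The solutions of the new instance are exactly the tables with slices $t$ and $n-t$, where $t$ solves the old instance. For fixed $l$, all counts remain polynomially bounded. □
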